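# The Sample Size Needed for Optimal Spectral and Ky-Fan-k Norm Rates in Low Rank Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of an $m\times m$ matrix of rank $r$ from $n$ sub-Gaussian measurements with noise level $\sigma$. Xia [18] obtained the spectral norm rate $\sigma\sqrt{m/n}$, up to logarithms, from $n\gtrsim mr^2$ measurements, and asked whether the second factor $r$ is needed. We prove that every estimator needs it when the design covariance is well conditioned but unknown. The necessary and sufficient sample size is of order $m\min(r^2,m)$ for the spectral norm and $m\min(r^2/k,m)$ for the Ky-Fan-$k$ norm, $k\le r$. For $r\le\sqrt m$, the minimax Schatten-$q$ error is of order $\sigma(r^{1/q}\sqrt{m/n}+mr/n)$. None of these bounds has a logarithmic gap. The requirement for the spectral norm jumps from $mr$ to $m\min(r^2,m)$ when the covariance is at distance of order $r^{-1/2}$ from the identity. The lower bound also holds for standard Gaussian measurements if one realization must serve all matrices.

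## I. Introduction and an overview of main results

A matrix of rank $r$ in $\mathbb R^{m\times m}$ has about $mr$ degrees of freedom. This many random measurements suffice for optimal estimation in Frobenius norm; see Candès and Plan [4], Negahban and Wainwright [14], and Rohde and Tsybakov [16]. We ask how many are needed for norms that emphasize the largest singular values. The data follow the trace regression model
$$Y_j=\langle A_0,X_j\rangle+\xi_j,\qquad j=1,\dots,n. \tag{I.1}$$
Here $A_0$ lies in the set $\mathcal A_r$ of $m\times m$ matrices of rank at most $r$, and the $X_j$ are i.i.d. with law $\Pi$. The $\xi_j$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the $X_j$.

We write $\|A\|_q$ for the Schatten-$q$ norm, so that $\|A\|_2$ is the Frobenius norm and $\|A\|_\infty$ the spectral norm. The Ky-Fan norm $\|A\|_{F_k}$ is the sum of the $k$ largest singular values. The matrix $A_{\max(s)}$ keeps the $s$ leading terms of a singular value decomposition of $A$. Throughout, $1\le k\le r\le m$.

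*Sub-Gaussian design.* Let $\Sigma A=\mathbb E\langle A,X\rangle X$ be the covariance operator of $\Pi$. Fix $b\ge2$. For $0\le\eta\le1/2$, let $\mathcal P(\eta)$ consist of the centered laws with
$$\|\langle A,X\rangle\|_{\psi_2}\le b\|A\|_2\ \text{ for all }A,\qquad \|\Sigma-I\|_{\rm op}\le\eta,$$
where $\|\zeta\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{\zeta^2/t^2}\le2\}$. This class contains every centered Gaussian law with $\|\Sigma-I\|_{\rm op}\le\eta$, and its members are sub-Gaussian designs in the sense of [18]. Estimators may use $r,\eta,\sigma$, but not $\Pi$. Constants $c,C$ depend only on $b$ unless stated otherwise.

Xia [18] studied the matrix LASSO and the Dantzig selector, neither of which uses $\Pi$. His Ky-Fan-$k$ bound is $C\sigma k\sqrt{m\log m/n}$, for $n\gtrsim m(r^2\vee r\log m\log n)$. The statement is for sub-Gaussian $\Pi$. The proof needs the rank-two restricted isometry constant to satisfy $\delta_2\lesssim1/r$, and so it uses near isotropy. Whether $mr^2$ measurements are necessary is left open in [18, Section III], and the simulations there point to $mr$.

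Carpentier and Kim [5] obtained the rate without the logarithm by iterative thresholding, again from $n\gtrsim mr^2$ Gaussian measurements. The lower bound of [18] has order $\sigma k\sqrt{m/n}$. Like those of Ma and Wu [12] and Koltchinskii and Xia [10] in related models, it does not detect a threshold at $mr^2$. For sparse vectors and $\ell_\infty$ loss, Chen, Li, Tian and Zhu [7] proved a quadratic lower bound on the sample size when both signal and noise may be chosen after seeing the design. In (I.1), neither may.

Our answer involves three quantities:
$$T_1=\eta\sqrt{\frac rk},\qquad T_2=\sqrt{\frac{mr^2}{kn}},\qquad T_3=\sqrt{\frac{m^2}{n}} .$$

**Theorem I.1.** *Let $n\ge Cmr$. There are estimators $\hat A^{(1)},\hat A^{(2)},\hat A^{(3)}$ with the following property. For every $\Pi\in\mathcal P(\eta)$ and $A_0\in\mathcal A_r$, with probability at least $1-Ce^{-m}$, for all $k\le r$,*
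$$\|\hat A^{(i)}-A_0\|_{F_k}\le C\sigma k\sqrt{\frac mn}\times\begin{cases}1+T_i,& i=1,2,\\ 1+T_3+\eta T_1,& i=3.\end{cases}$$
*If $n\ge Cm^2$, then $T_2$ may be replaced by $0$.*

The main result is the following lower bound.

**Theorem I.2.** *For each $\varepsilon\in(0,1)$ there are $c>0$ and $m_0$, depending only on $\varepsilon$, such that for $m\ge m_0$ and $n\ge mr$,*
$$\inf_{\hat A}\ \sup_{\Pi\in\mathcal P(\eta),\,A_0\in\mathcal A_r}\mathbb P\Big(\|\hat A-A_0\|_{F_k}\ge c\sigma k\sqrt{\frac mn}\,\big(1+T_1\wedge T_2\wedge T_3\big)\Big)\ge1-\varepsilon .$$
*The supremum may be restricted to Gaussian $\Pi$.*

Let $\mathcal R_{F_k}$ be the infimum of all $t$ for which some estimator has $\mathbb P(\|\hat A-A_0\|_{F_k}>t)\le1/4$ uniformly over $\mathcal P(\eta)\times\mathcal A_r$. Define $\mathcal R_q$ likewise for the Schatten-$q$ norm. In both corollaries, $m$ exceeds a constant.

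**Corollary 1 (minimax rates).** *Let $n\ge Cmr$. If $r^2\le mk$ or $\eta^4\le k/r$, then*
$$\mathcal R_{F_k}\asymp\sigma k\sqrt{m/n}\,(1+T_1\wedge T_2\wedge T_3).$$
*If $r\le\sqrt m$, then for all $1\le q\le\infty$,*
$$\mathcal R_q\asymp\sigma\Big(r^{1/q}\sqrt{\frac mn}+\min\Big\{\eta\sqrt{\frac{mr}n},\ \frac{mr}n\Big\}\Big).$$

For example, if $\eta=1/2$, $r\le\sqrt m$ and $n\asymp mr$, the minimax errors in spectral and Frobenius norm have the same order.

Fewer than $mr$ measurements cannot determine even a matrix supported on $r$ given columns. We therefore fix a sufficiently large constant $K$ and let $n_k^*$ be the least $n\ge mr$ with $\mathcal R_{F_k}\le K\sigma k\sqrt{m/n}$.

**Corollary 2 (sample size).** *For all $1\le k\le r\le m$,*
$$n_k^*\asymp\begin{cases}mr,&\text{if }\eta\le\sqrt{k/r},\\ m\,\min(r^2/k,\,m),&\text{if }\eta\ge L\sqrt{k/r}\ \text{ or }\ \eta=1/2,\end{cases}$$
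*where $L$ and the implied constants depend only on $K$ and $b$.*

The case $k=1$ is the spectral norm. Theorem I.2 also shows that, over $\mathcal P(1/2)$, even the rate $\sigma\sqrt{m\log m/n}$ of [18] requires $n\gtrsim m\min(r^2,m)/\log m$.

The argument of [18] gives a uniform guarantee: once the design has $\delta_2\lesssim1/r$, it works for every $A_0$. For guarantees of this kind, exact isotropy does not help.

**Theorem I.3.** *For each $\varepsilon\in(0,1)$ there are $c>0$ and $m_0$ such that the following holds for $m\ge m_0$ and $n\ge mr$. If the $X_j$ have i.i.d. $\mathcal N(0,1)$ entries, then with probability at least $1-\varepsilon$,*
$$\inf_{\hat A}\sup_{A_0\in\mathcal A_r}\mathbb P\Big(\|\hat A-A_0\|_{F_k}\ge c\sigma k\sqrt{\frac mn}\,(1+T_2\wedge T_3)\ \Big|\ X_1,\dots,X_n\Big)\ge1-\varepsilon .$$

These designs have $\delta_2\lesssim\sqrt{m/n}$ with high probability. Take $n\asymp mr^2/M^2$ with $M^2\le r\le\sqrt m$. Then $\delta_2\lesssim M/r$, and every estimator has worst-case spectral error at least $cM\sigma\sqrt{m/n}$. So the order $1/r$ in Assumption 1 of [18] cannot be relaxed, even by changing the estimator.

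Our hard instances couple the signal to the design covariance. This idea comes from lower bounds for one coordinate in sparse models, due to Ren, Sun, Zhang and Zhou [15] and Cai and Guo [2]. Those proofs keep a $\chi^2$ divergence bounded, so the signal must be undetectable. For low rank matrices, detection is possible once $\|A_0\|_2^2\gg\sigma^2m/n$, whatever the rank (Carpentier and Nickl [6]). That route therefore gives only $\sigma m/n$.

We instead let the signal be detectable and randomize the direction in which the error occurs. For $k=1$, a singular value of size $\sigma mr/n$ is placed in a random rank-one direction. The data carry $O(r^2)$ nats of information about this direction, while locating it takes order $m$ nats. A convexity property of relative entropy gives the sharp dependence on $\eta$ at all ranks.

The results have three limitations.

- When $r^2>mk$ and $\eta^4>k/r$, our bounds on the error below the threshold $n_k^*$ need not match.
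- The estimators are not claimed to run in polynomial time.
- For $\eta=0$ and fixed $A_0$, Theorem I.1 shows that order $mr$ measurements suffice, which is consistent with the simulations of [18]. We do not analyze the LASSO or the Dantzig selector in that case.

Section II collects the tools. Sections III and IV prove the upper bounds, first for deterministic and then for sub-Gaussian measurements. Section V proves Theorem I.2 and the corollaries, and Section VI proves Theorem I.3.

## II. Definitions and Preliminaries

Let $\mathcal U_s$ be the set of matrices of rank at most $s$ and Frobenius norm one. Then $\|M_{\max(s)}\|_2=\sup_{U\in\mathcal U_s}\langle M,U\rangle$. For elements $x,y$ of a Euclidean space, $x\otimes y$ is the operator $w\mapsto\langle y,w\rangle x$.

*Truncation.* Each of our estimators ends with a truncation to rank $r$.

**Lemma 1.** *Let $\tilde A=A_0+N+R$ with $A_0\in\mathcal A_r$, and let $\hat A=\tilde A_{\max(r)}$. Then*
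$$\|\hat A-A_0\|_{F_k}\le2k\|N\|_\infty+2\sqrt k\,\|R_{\max(2r)}\|_2,$$
$$\|\hat A-A_0\|_q\le2(2r)^{1/q}\|N\|_\infty+2(2r)^{(1/q-1/2)_+}\|R_{\max(2r)}\|_2 .$$

*Proof.* By Mirsky's theorem [13], $\hat A$ is a nearest point of $\mathcal A_r$ to $\tilde A$ in every unitarily invariant norm. Hence $\|\hat A-A_0\|\le2\|N\|+2\|R\|$ in every such norm. Apply this to $\|\cdot\|_{F_k}$ and to the norm $M\mapsto\|M_{\max(2r)}\|_q$, which equals $\|M\|_q$ at $M=\hat A-A_0$. Hölder's inequality finishes the proof. ∎

*Nets and product processes.* By [4, Lemma 3.1], $\mathcal U_s$ has a $1/3$-net $\mathcal N_s\subset\mathcal U_s$ with at most $27^{(2m+1)s}\le e^{10ms}$ points. A difference of two elements of $\mathcal U_s$ splits into two orthogonal matrices of rank at most $s$. Since $\sqrt2/3<1/2$, it follows that for every $M$,
$$\sup_{U\in\mathcal U_s}\langle M,U\rangle\le2\max_{U\in\mathcal N_s}\langle M,U\rangle. \tag{II.1}$$
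The next bound is standard, and Appendix B contains a proof.

**Proposition 1.** *Let $(Z_j,Z_j')$, $j\le n$, be i.i.d. pairs of random matrices. Suppose $\|\langle Z_1,U\rangle\|_{\psi_2}\le a\|U\|_2$ and $\|\langle Z_1',U\rangle\|_{\psi_2}\le a'\|U\|_2$ for all $U$. If $n\ge ms$, then with probability at least $1-e^{-m}$,*
$$\sup_{U,V\in\mathcal U_s}\Big|\frac1n\sum_j\langle Z_j,U\rangle\langle Z_j',V\rangle-\mathbb E\langle Z_1,U\rangle\langle Z_1',V\rangle\Big|\le Caa'\sqrt{\frac{ms}n}.$$

Take $s=1$ and $Z_j'=\zeta_je_1e_1^T$ for scalars $\zeta_j$. With the same probability,
$$\Big\|\frac1n\sum_j\zeta_jZ_j-\mathbb E\zeta_1Z_1\Big\|_\infty\le Ca\|\zeta_1\|_{\psi_2}\sqrt{\frac mn}. \tag{II.2}$$

*Random matrices with flat spectrum.* For $1\le l\le d$, let $\mu_l$ be the law of $l^{-1/2}\sum_{i\le l}u_iv_i^T$. Here $u_i$ and $v_i$ are the columns of two independent Haar orthogonal $d\times d$ matrices. The following lemma is proved in Appendix A.

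**Lemma 2.** *Let $E\sim\mu_l$, let $M$ be a fixed point of the support of $\mu_l$, and put $S=\langle E,M\rangle$. Then $S$ is symmetric, $|S|\le1$, and*
$$\mathbb P(S\ge x)\le e^{-dlx^2/36}\quad\text{for }x\ge0, \tag{II.3}$$
$$\mathbb E(1-uS)^{-n}\le e^{81n^2u^2/d^2}\quad\text{for }|u|\le\tfrac12\wedge\tfrac{dl}{15n}. \tag{II.4}$$

*Fano's inequality.* We use its small-ball form, as in Duchi and Wainwright [8]. Mutual information is denoted by $\mathcal I$.

**Lemma 3.** *If $E\sim\mu_l$ and $\hat E$ is a function of data $\mathcal D$, then*
$$\mathbb P\big(\|\hat E-E\|_{F_l}<\sqrt l/4\big)\le\frac{144\,(\mathcal I(E;\mathcal D)+\log2)}{dl}.$$

*Proof.* For $M,E$ in the support of $\mu_l$, the matrix $\sqrt l\,M$ is a partial isometry of rank $l$. Therefore
$$\|M-E\|_{F_l}\ge\langle\sqrt l\,M,M-E\rangle=\sqrt l\,(1-\langle M,E\rangle).$$
If $M$ and $E$ lie in one ball of radius $\sqrt l/4$, this forces $\langle M,E\rangle\ge1/2$. By (II.3), each such ball has mass at most $e^{-dl/144}$.

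Let $p$ be the probability in the statement. The same event has probability at most $e^{-dl/144}$ under the product of the marginals of $E$ and $\mathcal D$. Data processing gives $\mathcal I(E;\mathcal D)\ge p\,dl/144-\log2$. ∎

*Gaussian second moments.* For orthogonal vectors $z,B$ with $|z|<1$ and $|B|=1$, let $p_{z,B}$ be the density of $\mathcal N(0,I+z\otimes B+B\otimes z)$. Let $p_0$ be the standard Gaussian density.

**Lemma 4.** *If both $z,z'$ are orthogonal to both $B,B'$, then*
$$\int\frac{p_{z,B}\,p_{z',B'}}{p_0}=\frac1{1-\langle z,z'\rangle\langle B,B'\rangle}.$$

*Proof.* Write the covariances as $I+Q$ and $I+Q'$. Both $Q$ and $Q'$ have norm less than one, so $(I+Q)^{-1}+(I+Q')^{-1}-I$ is positive definite. The Gaussian integral then equals $\det(I-QQ')^{-1/2}$. We have
$$QQ'=\langle B,B'\rangle\,z\otimes z'+\langle z,z'\rangle\,B\otimes B'.$$
The two terms act on orthogonal subspaces, so the determinant is $(1-\langle z,z'\rangle\langle B,B'\rangle)^2$. ∎

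*Convexity of relative entropy.* The next fact restates the decay of Fisher information along the Ornstein–Uhlenbeck semigroup $(O_t)$; see [1, Chapter 5].

**Lemma 5.** *Let $V$ be a bounded random vector in $\mathbb R^n$, and let $g\sim\gamma=\mathcal N(0,I_n)$ be independent of $V$. Then*
$$h(u)=\mathrm{KL}\big(\mathrm{Law}(\sqrt u\,V+\sqrt{1-u}\,g)\,\big\|\,\gamma\big)$$
*is convex on $(0,1)$.*

*Proof.* Let $f_u$ be the density of this law with respect to $\gamma$, and let $J(f)=\int|\nabla f|^2/f\,d\gamma$. The function $f_u$ is smooth and positive, $J(f_u)$ is finite, and $O_tf_u=f_{ue^{-2t}}$. De Bruijn's identity says that the entropy of $O_tf$ has derivative $-J(O_tf)$. Thus $h'(u)=J(f_u)/(2u)$.

The identity $\nabla O_tf=e^{-t}O_t\nabla f$ and Cauchy–Schwarz give $J(O_tf)\le e^{-2t}J(f)$. Hence $h'(ue^{-2t})\le h'(u)$ for all $t\ge0$. ∎

## III. Upper bounds under general settings

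In this section the measurements are deterministic. We correct a pilot estimator using weights that depend only on the design. This is the debiasing method of Zhang and Zhang [19] and Javanmard and Montanari [9], extended to trace regression by Cai, Liang and Rakhlin [3]. Here the weights must work in all low rank directions at once.

Call a sequence of matrices $Z=(Z_1,\dots,Z_n)$ *admissible* if $\frac1n\sum_j\langle Z_j,U\rangle^2\le4$ for all $U\in\mathcal U_1$. Its *defect* is
$$\delta(Z)=\sup_{U,V\in\mathcal U_{2r}}\Big|\frac1n\sum_j\langle Z_j,U\rangle\langle X_j,V\rangle-\langle U,V\rangle\Big|.$$
For deterministic admissible $Z$ and $U\in\mathcal N_1$, the variable $\frac1n\sum_j\xi_j\langle Z_j,U\rangle$ is centered Gaussian with variance at most $4\sigma^2/n$. A union bound and (II.1) give, with probability at least $1-e^{-m}$,
$$\Big\|\frac1n\sum_j\xi_jZ_j\Big\|_\infty\le19\sigma\sqrt{\frac mn}. \tag{III.1}$$

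**Assumption 1.** The sequence $(X_j)$ is admissible, and $\frac1n\sum_j\langle X_j,U\rangle^2\ge1/4$ for all $U\in\mathcal U_{2r}$.

The pilot $\bar A$ minimizes $\sum_j(Y_j-\langle A,X_j\rangle)^2$ over $\mathcal A_r$. A minimizer exists under Assumption 1; if there is none, set $\bar A=0$. Put $\Delta=A_0-\bar A$.

**Lemma 6.** *Under Assumption 1, $\|\Delta\|_2\le C\sigma\sqrt{mr/n}$ with probability at least $1-e^{-m}$.*

*Proof.* Compare the objective at $\bar A$ and at $A_0$. Since $\Delta$ has rank at most $2r$,
$$\frac14\|\Delta\|_2^2\le\frac1n\sum_j\langle X_j,\Delta\rangle^2\le2\sqrt{2r}\,\|\Delta\|_2\,\Big\|\frac1n\sum_j\xi_jX_j\Big\|_\infty .$$
Now apply (III.1). ∎

**Theorem III.1.** *Let Assumption 1 hold, let $Z$ be admissible, and set*
$$\tilde A=\bar A+\frac1n\sum_j\big(Y_j-\langle\bar A,X_j\rangle\big)Z_j .$$
*With probability at least $1-2e^{-m}$, we have $\tilde A=A_0+N+R$, where*
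$$\|N\|_\infty\le C\sigma\sqrt{m/n},\qquad\|R_{\max(2r)}\|_2\le C\sigma\,\delta(Z)\sqrt{mr/n}.$$

*Proof.* Take $N=\frac1n\sum_j\xi_jZ_j$ and $R=\frac1n\sum_j\langle X_j,\Delta\rangle Z_j-\Delta$. The first bound is (III.1). For the second, $\langle R,U\rangle\le\delta(Z)\|\Delta\|_2$ for all $U\in\mathcal U_{2r}$, and Lemma 6 applies. ∎

## IV. Upper bounds under sub-Gaussian measurements

*Proof of Theorem I.1.* We use a bounded number of events, each of which fails with probability at most $Ce^{-m}$. Since $\frac12I\preceq\Sigma\preceq\frac32I$ and $n\ge Cmr$, Proposition 1 gives Assumption 1. It does so both for the whole sample and for its first third. For each $i$ we construct $\tilde A^{(i)}=A_0+N+R$ and let $\hat A^{(i)}$ be its truncation to rank $r$.

*The estimator $\hat A^{(2)}$.* The admissible sequences form a compact set. Let $Z$ be a measurable minimizer of the defect over this set. It depends only on the design, so Theorem III.1 applies conditionally on the design and defines $\tilde A^{(2)}$.

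To bound the minimal defect, consider the candidate $Z_j=\Sigma^{-1}X_j$. Its sub-Gaussian constant is at most $2b$, and
$$\mathbb E\langle Z_j,U\rangle^2\le2\|U\|_2^2,\qquad\mathbb E\langle Z_j,U\rangle\langle X_j,V\rangle=\langle U,V\rangle .$$
By Proposition 1, this candidate is admissible and has defect at most $C\sqrt{mr/n}$. Hence
$$\|N\|_\infty\le C\sigma\sqrt{m/n},\qquad\|R_{\max(2r)}\|_2\le C\sigma\,mr/n. \tag{IV.1}$$
If $n\ge Cm^2$, Proposition 1 with $s=m$ gives $\hat\Sigma:=\frac1n\sum_jX_j\otimes X_j\succeq\frac14I$. Then $Z_j=\hat\Sigma^{-1}X_j$ is admissible with defect zero, and so $R=0$.

*The estimator $\hat A^{(1)}$.* Take three disjoint subsamples $J_1,J_2,J_3$ of size $n'=\lfloor n/3\rfloor$. Compute $\bar A$ from $J_1$ and condition on $J_1$. By Lemma 6, $\|\Delta\|_2\le C\sigma\sqrt{mr/n}\le C\sigma$. The residuals $\zeta_j=Y_j-\langle\bar A,X_j\rangle$, $j\in J_2$, therefore have $\psi_2$ norm at most $C\sigma$. Set
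$$H=\frac1{n'}\sum_{j\in J_2}\zeta_jX_j,\qquad\tilde A^{(1)}=\bar A+H .$$
The mean of $H$ is $\Sigma\Delta$. Take $N=H-\Sigma\Delta$ and $R=(\Sigma-I)\Delta$. By (II.2),
$$\|N\|_\infty\le C\sigma\sqrt{m/n},\qquad\|R\|_2\le C\sigma\eta\sqrt{mr/n}. \tag{IV.2}$$

*The estimator $\hat A^{(3)}$.* We add one term of the Neumann series for $\Sigma^{-1}$, in the spirit of Kong and Valiant [11]. Let $\hat\Sigma_3=\frac1{n'}\sum_{j\in J_3}X_j\otimes X_j$ and $\tilde A^{(3)}=\bar A+(2I-\hat\Sigma_3)H$. The decomposition holds with
$$N=(2I-\Sigma)(H-\Sigma\Delta)-(\hat\Sigma_3-\Sigma)H,\qquad R=-(I-\Sigma)^2\Delta .$$
Bound the first term of $N$ by (II.2) with $Z_j=(2I-\Sigma)X_j$. For the second term, note that
$$\|H\|_2\le\|\Sigma\Delta\|_2+\sqrt m\,\|H-\Sigma\Delta\|_\infty\le C\sigma T_3 .$$
Condition on $J_1,J_2$, and apply (II.2) on $J_3$ with the scalars $\langle H,X_j\rangle$. This yields
$$\|N\|_\infty\le C\sigma\sqrt{m/n}\,(1+T_3),\qquad\|R\|_2\le C\sigma\eta^2\sqrt{mr/n}. \tag{IV.3}$$
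Lemma 1 turns (IV.1)–(IV.3) into the stated bounds. ∎

## V. Minimax Lower Bound

Set $d=\lfloor m/2\rfloor$, $s=1\vee\lfloor r/2\rfloor$ and $l=k\wedge s$. For $m\ge2$,
$$l\le s\le d,\qquad d\ge m/3,\qquad s\ge r/3,\qquad l\ge k/3 .$$
Let $\mathbb V_1$ and $\mathbb V_2$ be the spaces of matrices supported on the first and the second $d\times d$ diagonal block. Draw $E\sim\mu_l$ in $\mathbb V_1$ and, independently, $B\sim\mu_s$ in $\mathbb V_2$. These are orthogonal unit vectors of $\mathbb R^{m\times m}$.

*The construction.* Suppose $r\ge2$, so that $l+s\le r$. Let
$$\beta^2=\frac{ds}{30n},\qquad0\le\alpha\le\eta\wedge\beta .$$
Since $n\ge mr$, we have $\beta^2\le1/60$. Given $(E,B)$, let $(X,y)$ be centered Gaussian with
$$\Sigma=I+\alpha(E\otimes B+B\otimes E),\qquad\mathbb E\,yX=\beta B,\qquad\mathbb Ey^2=1 .$$
On $\mathbb R^{m\times m}\oplus\mathbb R$, this is the density $p_{z,B}$ with $z=(\alpha E,\beta)$. Since $\|\Sigma-I\|_{\rm op}=\alpha$, the law of $X$ belongs to $\mathcal P(\eta)$.

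We have $\Sigma(B-\alpha E)=(1-\alpha^2)B$. The regression of $y$ on $X$ therefore has coefficient $\beta(B-\alpha E)/(1-\alpha^2)$. Its residual is Gaussian and independent of $X$, with variance
$$v^2=1-\frac{\beta^2}{1-\alpha^2}\in(0,1].$$
Put $Y=\sigma y/v$. Given $(E,B)$, independent copies of $(X,Y)$ follow (I.1) with noise variance exactly $\sigma^2$ and
$$A_0=\frac{\sigma\beta}{v(1-\alpha^2)}\,(B-\alpha E)\in\mathcal A_r .$$
The first diagonal block of $A_0$ is $-\theta E$, where $\theta\ge\sigma\alpha\beta$ is deterministic. Let $\mathcal D=(X_j,Y_j)_{j\le n}$.

**Lemma 7.** $\mathcal I(E;\mathcal D)\le324\,n^2\alpha^2\beta^2/d^2$.

*Proof.* We may replace $Y_j$ by $y_j$, since $v$ does not depend on $(E,B)$. For any $z\perp\mathbb V_2$ with $|z|<1$, let $P_z$ be the law of $n$ independent draws from $p_{z,B}$, averaged over $B$. In particular, $P_0$ is standard Gaussian.

*Step 1: the divergence from $P_0$ is a convex function of $u=|z|^2$.* Split the $j$-th draw into its projection $X_j'$ on $\mathbb V_2$, its coordinate $w_j$ along $z/|z|$, and a remainder. The remainders are standard Gaussian and independent of everything else. The $X_j'$ are standard Gaussian and independent of $B$. Finally,
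$$w_j=\sqrt u\,\langle X_j',B\rangle+\sqrt{1-u}\,g_j$$
with independent standard Gaussian $g_j$.

Thus $D(u):=\mathrm{KL}(P_z\|P_0)$ depends only on $u$. By the chain rule, it is the average over $(X_j')$ of the function in Lemma 5, with $V=(\langle X_j',B\rangle)_{j\le n}$. Hence $D$ is convex.

*Step 2: the information is bounded by an increment of $D$.* Given $E$, the data have law $P_z$ with $z=(\alpha E,\beta)$. Let $z_0=(0,\beta)$, which does not depend on $E$. The likelihood ratio $dP_{z_0}/dP_0$ is a function of $(X_j',y_j)_{j\le n}$ alone. These variables have the same law under $P_z$ and $P_{z_0}$. Therefore
$$\mathrm{KL}(P_z\|P_{z_0})=\mathrm{KL}(P_z\|P_0)-\mathbb E_{P_z}\log\frac{dP_{z_0}}{dP_0}=D(\alpha^2+\beta^2)-D(\beta^2).$$
Mutual information is at most the average divergence from any fixed law. Using convexity, $\alpha\le\beta$ and $D\ge0$, we obtain
$$\mathcal I(E;\mathcal D)\le\frac{\alpha^2}{\beta^2}\big(D(2\beta^2)-D(\beta^2)\big)\le\frac{\alpha^2}{\beta^2}D(2\beta^2).$$

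*Step 3: a second moment bound.* Let $B'$ be an independent copy of $B$. We use $\mathrm{KL}\le\log(1+\chi^2)$ and Lemma 4. Since $2\beta^2=ds/(15n)$, inequality (II.4) applies at rank $s$, and
$$D(2\beta^2)\le\log\mathbb E\big(1-2\beta^2\langle B,B'\rangle\big)^{-n}\le\frac{324\,n^2\beta^4}{d^2}.$$
Combining this with Step 2 proves the lemma. ∎

*Proof of Theorem I.2.* Let $c_1>0$ be small. We use two priors. Under each, the first block of $A_0$ is $-\theta E$ and $\mathcal I(E;\mathcal D)\le324c_1^2dl$.

(a) The first prior recovers the known term of [12, 18]. Let $\Pi$ be standard Gaussian and $A_0=-\theta E$, with $\theta=c_1\sigma\sqrt{dl/n}$. Comparison with $A_0=0$ gives $\mathcal I(E;\mathcal D)\le n\theta^2/(2\sigma^2)=c_1^2dl/2$. Moreover,
$$\theta\sqrt l\ge c\sigma k\sqrt{m/n}.$$

(b) For $r\ge2$, use the construction above with
$$\alpha=\min\Big\{\eta,\ \beta,\ \frac{c_1d\sqrt{dl}}{n\beta}\Big\}. \tag{V.1}$$
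Lemma 7 gives the information bound, and
$$\theta\sqrt l\ge\sigma\sqrt l\,\min\Big\{\eta\beta,\ \beta^2,\ \frac{c_1d\sqrt{dl}}n\Big\}\ge c\sigma k\sqrt{\frac mn}\,(T_1\wedge T_2\wedge T_3).$$

Choose the prior with the larger $\theta$. If $r=1$, then $T_1\le1/2$ and (a) suffices. In all cases,
$$t:=\frac{\theta\sqrt l}4\ge c\sigma k\sqrt{\frac mn}\,(1+T_1\wedge T_2\wedge T_3),$$
with $c$ depending only on $c_1$.

Given an estimator $\hat A$, write its first block as $-\theta\hat E$. Passing to a submatrix does not increase singular values, so $\|\hat A-A_0\|_{F_k}\ge\theta\|\hat E-E\|_{F_l}$. By Lemma 3, under the chosen prior,
$$\mathbb P\big(\|\hat A-A_0\|_{F_k}<t\big)\le\varepsilon_0:=144\Big(324c_1^2+\frac{\log2}d\Big). \tag{V.2}$$
For small $c_1$ and large $m_0$ we have $\varepsilon_0\le\varepsilon$. The worst-case failure probability is at least its average under the prior, which proves the theorem. ∎

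*Proof of Corollary 1.* If $r^2\le mk$, then $T_2\le T_3$. If $\eta^4\le k/r$, then $\eta T_1\le1$. In either case, the best of the three bounds in Theorem I.1 matches Theorem I.2.

For Schatten norms, the upper bound follows from (IV.1), (IV.2) and Lemma 1. When $q\le2$, the contribution of $R$ is absorbed by the first term, because $\|R_{\max(2r)}\|_2\le C\sigma\sqrt{mr/n}$. For the lower bound, use $\|M\|_q\ge\|M\|_{F_1}$ and $\|M\|_q\ge r^{1/q-1}\|M\|_{F_r}$, and apply Theorem I.2 with $k=1$ and with $k=r$. ∎

*Proof of Corollary 2.* If $\eta\le\sqrt{k/r}$, then $T_1\le1$, and $\hat A^{(1)}$ attains the rate for $n\ge Cmr$. For every $\eta$, the estimator $\hat A^{(2)}$ attains it for $n\ge Cm\min(r^2/k,m)$.

Conversely, if the rate is attained at some $n\ge mr$, Theorem I.2 gives $T_1\wedge T_2\wedge T_3\le K/c$. Take $L=2K/c$. If $\eta\ge L\sqrt{k/r}$, then $T_1>K/c$. If $\eta=1/2$, then $T_1\ge T_2/2$. In both cases $T_2\wedge T_3\le2K/c$, which means $n\ge(c/(2K))^2\,m\min(r^2/k,m)$. ∎

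## VI. Lower bound for a fixed Gaussian design

We show that the measurements in the hard instances are close in total variation to standard Gaussian ones.

*Proof of Theorem I.3.* Use the prior chosen in Section V with $\eta=1/2$, so that $T_1\ge T_2/2$. Let $\bar\Pi$ be the law of $\mathbf X=(X_1,\dots,X_n)$ averaged over the prior, and let $\Pi_0$ be the standard Gaussian law. Under prior (a), these laws coincide.

Under prior (b), let $(E',B')$ be an independent copy of $(E,B)$. Apply Lemma 4 with $z=\alpha E$, and then (II.4) conditionally on $E,E'$. This gives
$$1+\chi^2(\bar\Pi\|\Pi_0)=\mathbb E\big(1-\alpha^2\langle E,E'\rangle\langle B,B'\rangle\big)^{-n}\le\mathbb E\exp\Big(\frac{81n^2\alpha^4}{d^2}\langle E,E'\rangle^2\Big).$$
By (V.1), $n^2\alpha^4/d^2\le c_1^2dl$. By (II.3), $\mathbb P(dl\langle E,E'\rangle^2\ge x)\le2e^{-x/36}$. Put $\lambda=81c_1^2$ and take $c_1$ so small that $\lambda\le1/72$. Then
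$$\chi^2(\bar\Pi\|\Pi_0)\le\int_0^\infty2\lambda e^{\lambda x-x/36}\,dx\le144\lambda .$$
Under either prior, the total variation distance between $\bar\Pi$ and $\Pi_0$ is therefore at most $54c_1$.

Under the prior, define
$$\rho(\mathbf X)=\mathbb E\Big[\sup_M\ \mathbb P\big(\|M-A_0\|_{F_k}<t\,\big|\,\mathcal D\big)\ \Big|\ \mathbf X\Big].$$
The balls are open, so the supremum may be taken over rational matrices. It is thus measurable, and measurable estimators approach it arbitrarily closely. By (V.2), $\mathbb E_{\bar\Pi}\rho\le\varepsilon_0$. Markov's inequality now gives
$$\Pi_0(\rho>\varepsilon)\le\varepsilon_0/\varepsilon+54c_1\le\varepsilon$$
for small $c_1$ and large $m_0$.

Fix $\mathbf X$ with $\rho(\mathbf X)\le\varepsilon$. The noise is independent of $(A_0,\mathbf X)$. Hence the conditional law of $A_0$ given $\mathbf X$ is a prior on $\mathcal A_r$ for model (I.1) with this fixed design. Under that prior, every estimator has error below $t$ with probability at most $\varepsilon$. ∎

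When $r^2\le mk$ and $n\ge Cmr$, this bound is sharp. It is matched by Theorem III.1 with $Z_j=X_j$, together with Proposition 1 and Lemma 1.

## Appendix A. Proof of Lemma 2

Symmetry and $|S|\le1$ are immediate. We first prove that
$$\mathbb Ee^{tS}\le e^{9t^2/d^2}\qquad\text{for }|t|\le dl/5. \tag{A.1}$$
Let $G,G'$ be independent standard Gaussian $d\times d$ matrices, with columns $g_i,g_i'$. Their orthogonal polar factors $U,V$ are Haar distributed and independent of the positive factors. By invariance, $\mathbb E[G\mid U]=\kappa U$ and $\mathbb E[G'\mid V]=\kappa V$, where $\kappa=\mathbb E\|G\|_1/d$. Since $\mathbb E\|G\|_4^4=d^2(2d+1)\le3d^3$, Hölder's inequality gives
$$d^2=\mathbb E\|G\|_2^2\le(\mathbb E\|G\|_1)^{2/3}(3d^3)^{1/3}.$$
Thus $\kappa^2\ge d/3$.

Build $E$ from $U,V$. Then
$$S=\frac1{\kappa^2\sqrt l}\,\mathbb E\Big[\sum_{i\le l}g_i^TMg_i'\ \Big|\ U,V\Big].$$
The matrix $M$ has $l$ nonzero singular values, all equal to $l^{-1/2}$. So the sum is distributed as $l^{-1/2}$ times a sum of $l^2$ independent products of two independent standard Gaussians. By Jensen's inequality,
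$$\mathbb Ee^{tS}\le\Big(1-\frac{t^2}{\kappa^4l^2}\Big)^{-l^2/2}\le e^{t^2/\kappa^4}\qquad\text{when }t^2\le\kappa^4l^2/2 .$$
This implies (A.1).

For $0\le x\le1$, Chernoff's bound with $t=dlx/18$ gives (II.3), because $l\le d$. For $x>1$, (II.3) is trivial.

For (II.4), let $|x|\le1/2$ and write $x=\tanh w$, so that $|w|\le\frac43|x|$. Then
$$\frac{(1-x)^{-n}+(1+x)^{-n}}2=\cosh^n(w)\cosh(nw)\le\cosh^2(nw)\le\cosh(2nw)\le\cosh(3nx).$$
By symmetry of $S$, it follows that $\mathbb E(1-uS)^{-n}\le\mathbb Ee^{3nuS}$. Now apply (A.1). ∎

## Appendix B. Proof of Proposition 1

For fixed $U,V\in\mathcal U_s$, the product $\langle Z_j,U\rangle\langle Z_j',V\rangle$ has sub-exponential norm at most $aa'$ [17, Lemma 2.7.7]. By Bernstein's inequality [17, Corollary 2.8.3], its centered average exceeds $aa'x$ in absolute value with probability at most $2\exp(-cn(x^2\wedge x))$.

Take $x=C\sqrt{ms/n}$ with $C\ge1$. Since $n\ge ms$, we have $n(x^2\wedge x)\ge Cms$. For large $C$, a union bound over the at most $e^{20ms}$ pairs in $\mathcal N_s\times\mathcal N_s$ leaves failure probability at most $e^{-m}$. Applying (II.1) in each argument extends the bound to $\mathcal U_s\times\mathcal U_s$, at the cost of a factor $4$. ∎
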